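# Recursive Experts over Noise Levels: The Optimal Price of Adversarial Labels in Arbitrary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential predictor observes a covariate, makes a prediction and then sees a label. Its minimax regret is well understood when the covariates are i.i.d. or completely adversarial. Between these extremes, the general theory describes learnability but leaves the rates open. We show that, for every comparator class and every restriction on the covariates, adversarial labels cost at most a factor $O(\log T)$ more than truthful labels observed in i.i.d. noise of the worst strength. This factor cannot be improved. The algorithm turns one black-box learner per noise level into a pool of hyper-experts and merges the pools recursively. As a consequence, we characterize the minimax classification regret against every distributionally constrained adversary, oblivious or adaptive, up to one logarithm. We also show that agnostic regression against a $\sigma$-smooth adversary with unknown base measure has minimax regret $\widetilde\Theta(T(\sigma T)^{-1/\max(p,2)})$ over classes of fat-shattering dimension at most $r^{-p}$.

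## I. Introduction

### A. Motivation

An online learner faces two difficulties. The covariates may move to regions it has not seen, and the labels may be chosen to mislead it. The first difficulty is present even when the labels are truthful. We ask how much the second adds.

Blanchard and Kpotufe [2] study adversaries that draw each covariate from a distribution in a given family. They characterize when sublinear classification regret is possible, assuming finite VC dimension in the oblivious case. They leave open whether another characterization gives tighter regret bounds. Even for the best studied restriction, smoothness with an unknown base measure, the regression bounds of Blanchard [3] leave a polynomial gap.

We address both problems with one reduction. Let $V$ be the minimax regret with adversarial labels. Let $R_\gamma$ be the minimax regret when each label is the comparator's value plus Laplace noise of scale $1/\gamma$. In every environment,
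$$\sup_\gamma R_\gamma\ \le\ V\ \le\ O(\log T)\,\sup_\gamma R_\gamma+O(1).$$

### B. Learning Environments

*1) Stochastic Environment:* With i.i.d. covariates and adversarial labels, the regret is controlled by the VC or fat-shattering dimension [4], [5].

*2) Adversarial Environment:* With unrestricted covariates, it is controlled by the Littlestone dimension and its real-valued analogue [6], [7]. The classification rate is known up to constants [8], [9].

*3) Constrained Environment:* General constraints were introduced in [10], with upper bounds by a distribution-dependent Rademacher complexity. Their learnability is studied in [2], [11].

A $\sigma$-smooth adversary must use densities at most $1/\sigma$ with respect to a base measure. A known base measure is treated in [12], [13], and an unknown one with well-specified labels in [14]. For an unknown base measure and adversarial labels, [3] proves the near-optimal bound $\widetilde O(\sqrt{dT/\sigma})$ for VC dimension $d$. For fat-shattering dimension $r^{-p}$, its bound has leading term $\widetilde O(\sigma^{-1/2}T^{1-1/(2p+2)})$ and holds against a comparator fixed in advance.

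More recently, [15] studies regression with adversarial responses in this environment, and [16] gives an oracle-efficient algorithm that loses a factor $\sqrt d$. We know of no earlier bound with the optimal exponent for every $p$.

### C. Going From Noisy to Adversarial

*1) Guessing the Labels:* The classical reduction [6] runs copies of a learner on guessed labels and mixes them in parallel. It applies in any environment, but it turns an error bound $B$ into regret about $\sqrt{TB}$. When $B=\sqrt T$, as under smoothness, this gives $T^{3/4}$.

*2) Refining Covers:* Chaining avoids this loss by using approximations at many accuracies. Existing constructions obtain the approximations from a particular environment, such as a fixed design [17], a class with small uniform entropy [18], a Littlestone class [8] or a smooth process [3]. We obtain them from black-box learners for the noisy problem.

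### D. General Techniques

*1) Hyper-expert Design:* Our pools are a soft version of fractional sequential covers [8], [19], averaged over the covariates in the spirit of [5]. Chaining through noisy observations appears in generalization theory [20]. For a fixed design, our two inequalities are analogues of the Sudakov and Dudley bounds, and Gaussian width is related to estimation error across noise levels in [21].

*2) Aggregation:* Our aggregation resembles the Recursive Experts of Gokcesu and Gokcesu [1]. There, a node of duration $\tau$ merges a black-box learner with the recursion at the next time scale, using learning rate $\tau^{-1/2}$. Each level pays only for its own scale.

Our recursion runs over noise levels. At precision $\gamma\le1$, a unit change takes about $\gamma^{-2}$ rounds to detect, so $\gamma$ takes the role of $\tau^{-1/2}$. Trees of mixtures go back to [17]. Our nodes use the Prod update [22], and we cancel second-order terms between adjacent levels, in the spirit of [23].

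### E. Organization

*1) Preliminaries:* Section II defines the two problems and the base algorithm.

*2) Sub-optimal Algorithm:* Section III builds the hyper-experts and records what the classical parallel mixture gives.

*3) Optimal Algorithm:* Section IV merges them recursively and proves that the resulting factor $\log T$ is necessary.

*4) Constrained Adversaries:* Section V gives the characterization for the setting of [2].

*5) Smoothed Regression:* Section VI finds the optimal exponents for the setting of [3].

*6) Conclusion:* Section VII states what remains open.

## II. Preliminaries

Throughout, $T\ge3$ and learners may randomize. As is customary, we assume that the maps and near-optimal selections below are measurable.

### A. Adversarial Problem

In round $t$, the adversary chooses a covariate $x_t\in\mathcal X$ and a 1-Lipschitz loss $\ell_t:[0,1]\to\mathbb R$. It may use private randomness and the earlier predictions. The learner sees $x_t$, draws $\hat y_t\in[0,1]$ and then sees $\ell_t$. After round $T$, the adversary names a comparator $u\in[0,1]^T$.

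**Definition 1.** A *model* is any nonempty set $\mathcal P$ of joint laws of $(x,u)\in\mathcal X^T\times[0,1]^T$. An adversary is *admissible* if the law of $(x,u)$ lies in $\mathcal P$ against every learner. The minimax regret is
$$V=\inf_{\text{learner}}\ \sup_{\text{admissible}}\ \mathbb E\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(u_t)\big).$$

Typically $u_t=h(x_t)$, where $h$ belongs to a class $\mathcal H$ and is either fixed or chosen in hindsight. An admissible adversary may draw all the covariates before choosing any loss. Our upper bounds therefore cover the usual adversaries, which lack this foresight. Sections V and VI prove lower bounds for the usual adversaries as well.

### B. Noisy Problem

Fix a *precision* $\gamma>0$. A pair $(x,u)$ is drawn from some $P\in\mathcal P$. The labels are $w_t=u_t+\xi_t/\gamma$, where the $\xi_t$ are i.i.d. with density $e^{-|\xi|}/2$ and independent of $(x,u)$. The learner sees $x_t$, predicts $a_t\in[0,1]$ and then sees $w_t$. Direct integration shows that its *noisy regret* is
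$$\mathbb E\sum_t\big(|a_t-w_t|-|u_t-w_t|\big)=\mathbb E\sum_t\varphi_\gamma(a_t-u_t),\qquad \varphi_\gamma(\delta)=|\delta|-\frac{1-e^{-\gamma|\delta|}}{\gamma}.$$
Let $R_\gamma$ be the infimum over learners of the supremum of this quantity over $P\in\mathcal P$.

We use the simpler function $\psi_\gamma(\delta)=\min(\gamma\delta^2,|\delta|)$. We write $\langle\delta\rangle_\gamma$ for $\delta$ clipped to $[-1/(4\gamma),1/(4\gamma)]$.

**Lemma 1.** The following hold.

- (a) $\psi_\gamma/3\le\varphi_\gamma\le\psi_\gamma$.
- (b) $\psi_\gamma(\delta+\delta')\le2\psi_\gamma(\delta)+2\psi_\gamma(\delta')$ and $\psi_{8\gamma}\le8\psi_\gamma$.
- (c) $\gamma\langle\delta\rangle_\gamma^2\le\psi_\gamma(\delta)$ and $|\delta-\langle\delta\rangle_\gamma|\le\psi_\gamma(\delta)$.

*Proof.* (a) With $z=\gamma|\delta|$, we have $\gamma\varphi_\gamma(\delta)=z-1+e^{-z}\le\min(z^2,z)$. This function is at least $z^2/2-z^3/6\ge z^2/3$ on $[0,1]$. By convexity, it is at least $z/3$ for $z\ge1$.

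(b) The function $\sqrt{\psi_\gamma}$ is increasing and concave in $|\delta|$ and vanishes at zero, so it is subadditive. The second claim is immediate.

(c) Use $|\langle\delta\rangle_\gamma|=\min(|\delta|,1/(4\gamma))$ and $|\delta|-1/(4\gamma)\le\gamma\delta^2$. ∎

### C. Base Algorithm: A Learner for the Noisy Problem

A base algorithm computes $a_t$ from a random seed $\zeta$, the covariates $x_1,\dots,x_t$ and the labels $w_1,\dots,w_{t-1}$. It can also run without any labels. In its *self-fed run*, we give it $w_t=a_t+\xi_t/\gamma$.

**Lemma 2.** Fix $(x,u)$. Let $Q$ be the law of $(\zeta,w)$ in the noisy problem and $Q_0$ its law in the self-fed run. Then
$$\mathrm{KL}(Q\|Q_0)=\gamma\,\mathbb E_Q\sum_t\varphi_\gamma(a_t-u_t).$$

*Proof.* The log-likelihood ratio is $\gamma\sum_t(|w_t-a_t|-|w_t-u_t|)$. ∎

We combine this with the Donsker–Varadhan formula. For a probability measure $\pi$ and bounded $g$,
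$$\ln\mathbb E_\pi e^{g}=\max_Q\big(\mathbb E_Q\,g-\mathrm{KL}(Q\|\pi)\big).\tag{1}$$

### D. Best Performance Achievable

**Lemma 3.** For every model and every $\gamma$, we have $R_\gamma\le V$.

*Proof.* An adversary that draws $(x,u)\sim P$ and plays $\ell_t(a)=|a-w_t|$ is admissible. ∎

## III. A Single-level Sub-optimal Algorithm

### A. Designing the Hyper-experts

**Definition 2.** A *hyper-expert* $f$ outputs $f_t\in[0,1]$ as a function of $x_1,\dots,x_t$ alone. A *pool* $\pi$ is a probability distribution on an indexed family of hyper-experts. Its *cost* on $(x,u)$ is
$$c_\gamma(\pi)=-\frac1\gamma\ln\mathbb E_{f\sim\pi}\,e^{-\gamma\sum_t\psi_\gamma(f_t-u_t)}=\min_Q\Big(\mathbb E_{f\sim Q}\sum_t\psi_\gamma(f_t-u_t)+\frac{\mathrm{KL}(Q\|\pi)}{\gamma}\Big).\tag{2}$$
The *covering complexity* of the model is $C_\gamma=\inf_\pi\sup_{P\in\mathcal P}\mathbb E_P\,c_\gamma(\pi)$.

The cost is small when the pool puts enough mass near $u$. No labels or losses appear in it, and the minimizer $Q$ may depend on all of $(x,u)$.

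**Lemma 4.** For every model and every $\gamma$, we have $C_\gamma\le4R_\gamma$.

*Proof.* Fixing $(\zeta,\xi)$ in the self-fed run of a base algorithm defines a hyper-expert. Drawing $(\zeta,\xi)$ defines a pool, whose outputs have the law of $(a_t)$ under $Q_0$. Apply (1) to $Q_0$ and the law $Q$ of Lemma 2. With Lemma 1(a), this gives
$$c_\gamma(\pi)\le\mathbb E_Q\sum_t(\psi_\gamma+\varphi_\gamma)(a_t-u_t)\le4\,\mathbb E_Q\sum_t\varphi_\gamma(a_t-u_t).$$
Average over $P$ and optimize the base algorithm. ∎

### B. Performance Analysis

Merging a single pool in parallel reproduces the classical argument [6].

**Theorem 1.** For every model, $V\le2\sqrt{TC_1}\le4\sqrt{TR_1}$.

*Proof.* Run exponential weights with prior $\pi$ and rate $\eta$. By Hoeffding's lemma and (1), the regret is at most
$$\mathbb E_Q\sum_t|f_t-u_t|+\mathrm{KL}(Q\|\pi)/\eta+\eta T/8.$$
Take the minimizer in (2) for $\gamma=1$. Since $\psi_1(\delta)=\delta^2$ on $[-1,1]$, Cauchy–Schwarz gives $V\le\sqrt{TC_1}+C_1/\eta+\eta T/8$. Now optimize $\eta$. ∎

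The term $\eta T$ charges for every round, even if the relevant hyper-experts almost always agree. The recursion removes this charge.

## IV. A Log-level Optimal Algorithm

### A. The Recursive Experts over Noise Levels

Let $N=\lceil\log_8T\rceil$ and $\gamma_j=8^{j-N}$, so that $\gamma_0\le1/T<\gamma_1$. We are given a depth $J$ and pools $\pi_1,\dots,\pi_J$. Extend each loss to $\mathbb R$ by first projecting onto $[0,1]$. The extension is still 1-Lipschitz.

A node of depth $j$ is a tuple $v=(f^1,\dots,f^j)$, where $f^i$ comes from pool $i$. The root is the empty tuple, and $vf$ is the child of $v$ obtained by appending $f$. With $f^0\equiv1/2$, define the *anchor* of $v$ and its loss by
$$\theta_t(v)=\frac12+\sum_{i=1}^j\langle f^i_t-f^{i-1}_t\rangle_{\gamma_i},\qquad b_t(v)=\ell_t(\theta_t(v)).$$

> **Algorithm 1: Recursive Merging at a node $v$ of depth $j$**
>
> If $j=J$, output the projection of $\theta_t(v)$ onto $[0,1]$ in each round, and report $m_t(v)=b_t(v)$.
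>
> Otherwise, start Algorithm 1 at every child $vf$ and set $W_1(f)=1$. In each round $t$:
>
> 1. Draw $f$ from $p_t(df)\propto W_t(f)\,\pi_{j+1}(df)$ and output the prediction of $vf$.
> 2. Observe $\ell_t$ and report $m_t(v)=\mathbb E_{f\sim p_t}\,m_t(vf)$.
> 3. For every $f$, set $W_{t+1}(f)=W_t(f)\big(1+\gamma_{j+1}(b_t(v)-m_t(vf))\big)$.

The learner follows the root, and every node is updated in every round. The report $m_t(v)$ is the conditional expected loss of $v$. It is a deterministic function of the covariates and losses so far.

If $v$ has depth $j-1$, the anchor of each descendant is within $\sum_{i\ge j}1/(4\gamma_i)\le 2/(7\gamma_j)$ of $\theta_t(v)$. Hence
$$\gamma_j|b_t(v)-m_t(vf)|\le\tfrac12,\qquad\gamma_j|b_t(v)-m_t(v)|\le\tfrac12.\tag{3}$$
In particular, the weights stay positive.

### B. Performance Analysis

Fix any covariates, losses and comparator. For a node $v$ of depth $j$, define the penalized loss
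$$\Lambda(v)=\sum_t\Big(m_t(v)+2\gamma_j\big(m_t(v)-b_t(v)\big)^2\Big).$$

*1) Recursive Regret:* A node pays only for the step from its own anchor to its child's anchor.

**Lemma 5.** For every node $v$ of depth $j-1<J$ and every distribution $Q$,
$$\Lambda(v)\le\mathbb E_{f\sim Q}\Big[\Lambda(vf)+2\gamma_j\sum_t\big(b_t(vf)-b_t(v)\big)^2\Big]+\frac{\mathrm{KL}(Q\|\pi_j)}{\gamma_j}.$$

*Proof.* In round $t$, the total weight at $v$ is multiplied by $1+\gamma_j(b_t(v)-m_t(v))$. By (1),
$$\sum_t\ln\big(1+\gamma_j(b_t(v)-m_t(v))\big)\ge\mathbb E_Q\sum_t\ln\big(1+\gamma_j(b_t(v)-m_t(vf))\big)-\mathrm{KL}(Q\|\pi_j).$$
For $|z|\le1/2$, we have $z-z^2\le\ln(1+z)\le z-z^2/4$. By (3), we may apply the upper bound on the left and the lower bound on the right. Since $\gamma_j/4=2\gamma_{j-1}$, rearranging gives
$$\Lambda(v)\le\mathbb E_Q\sum_t\Big(m_t(vf)+\gamma_j\big(m_t(vf)-b_t(v)\big)^2\Big)+\frac{\mathrm{KL}(Q\|\pi_j)}{\gamma_j}.$$
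The square is at most $2(m_t(vf)-b_t(vf))^2+2(b_t(vf)-b_t(v))^2$. ∎

*2) Mixture Redundancy:* We now sum these payments over the levels.

**Lemma 6.** On every sequence,
$$\sum_t\big(m_t(\mathrm{root})-\ell_t(u_t)\big)\le54\sum_{j=1}^Jc_{\gamma_j}(\pi_j)+12+\frac{T}{4\gamma_J}.$$
Suppose instead that $u\in\{0,1\}^T$, that $J=N$, and that the algorithm rounds the outputs of pool $J$ to $\{0,1\}$. Then the bound holds without its last term, with the costs of the unrounded pools.

*Proof.* Let $Q_j$ attain (2) for $\pi_j$ at precision $\gamma_j$. Draw $f^j\sim Q_j$ independently and put $v_j=(f^1,\dots,f^j)$. Apply Lemma 5 at each depth. We have $\Lambda(\mathrm{root})\ge\sum_tm_t(\mathrm{root})$ and $\Lambda(v_J)=\sum_tb_t(v_J)$. The regret is therefore at most
$$\mathbb E\sum_t\Big(|\theta_t(v_J)-u_t|+2\sum_{j=1}^J\gamma_j\langle f^j_t-f^{j-1}_t\rangle_{\gamma_j}^2\Big)+\sum_{j=1}^J\frac{\mathrm{KL}(Q_j\|\pi_j)}{\gamma_j}.\tag{4}$$

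Fix $t$ and write $e_j=|f^j_t-u_t|$. The unclipped increments sum to $f^J_t-1/2$. By Lemma 1(c), the summand for round $t$ is at most
$$e_J+3\sum_{j=1}^J\psi_{\gamma_j}(f^j_t-f^{j-1}_t).$$
By Lemma 1(b), the $j$th term of this sum is at most $2\psi_{\gamma_j}(e_j)+16\psi_{\gamma_{j-1}}(e_{j-1})$. The summand is thus at most
$$48\psi_{\gamma_0}(e_0)+54\sum_{j=1}^{J-1}\psi_{\gamma_j}(e_j)+6\psi_{\gamma_J}(e_J)+e_J.$$
Here $48\psi_{\gamma_0}(e_0)\le12\gamma_0\le12/T$, and $e_J\le\psi_{\gamma_J}(e_J)+1/(4\gamma_J)$. Substituting in (4) proves the first claim.

In the binary case, $\gamma_J=1$ and the rounded error satisfies $e_J=\psi_1(e_J)\in\{0,1\}$. It is at most four times the squared unrounded error. The last two terms then total at most $28$ times $\psi_1$ of the unrounded error, and $28\le54$. ∎

*3) Total Regret of the Recursive Experts:*

**Theorem 2.** For every model,
$$\frac14\sup_\gamma C_\gamma\le\sup_\gamma R_\gamma\le V\le54\sum_{j=1}^{2N}C_{\gamma_j}+13\le432\,\lceil\log_8T\rceil\,\sup_\gamma R_\gamma+13.$$

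*Proof.* Take $J=2N$, so that $\gamma_J\ge T$. Choose each $\pi_j$ arbitrarily close to optimal for $C_{\gamma_j}$, and take expectations in Lemma 6. The remaining inequalities are Lemmas 3 and 4. ∎

**Remark 1.** Suppose that $R_\gamma\le B\min(\gamma/\gamma_*,\gamma_*/\gamma)^\alpha$ for some $B,\gamma_*,\alpha>0$. Then the levels sum geometrically, as they do in [1], and $V=O_\alpha(B+1)$.

### C. Optimality of the Logarithm

**Theorem 3.** For every $T\ge8$, there is a model with fixed covariates and binary comparators for which $\sup_\gamma R_\gamma=O(\sqrt T)$ and $V=\Omega(\sqrt T\log T)$.

*Proof.* Let $L=\lfloor\log_4(T/2)\rfloor$. For $k=1,\dots,L$, reserve $2^{L-k}$ segments of length $4^k$, all known to the learner. They occupy fewer than $2\cdot4^L\le T$ rounds. The model allows every binary $u$ that is constant on each segment and zero elsewhere.

For the lower bound, use absolute loss with fair binary labels on the segments, and zero loss elsewhere. A sum $S$ of $n$ fair signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{n/3}$. On a segment of length $n$, the majority label therefore beats any learner by at least $\sqrt{n/12}$ in expectation. Hence $V\ge L2^L/\sqrt{12}$.

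In the noisy problem, let $g=\min(\gamma,1)$. The bit $\mathbf 1[w_t>1/2]$ is wrong with probability $e^{-\gamma/2}/2\le1/2-g/6$. Predict the majority of the earlier bits in the current segment. By Hoeffding's inequality, the expected number of mistakes on a segment is at most $\sum_{s\ge0}e^{-g^2s/18}\le19/g^2$. It is also at most the segment's length. Each mistake costs $\varphi_\gamma(1)\le g$, so
$$R_\gamma\le19\sum_{k=1}^L2^{L-k}\min(g4^k,1/g)=19\cdot2^L\sum_{k=1}^L\min\Big(g2^k,\frac1{g2^k}\Big)\le76\cdot2^L.\qquad∎$$

## V. A Near-optimal Algorithm for Every Constrained Adversary

### A. The Two Classification Problems

Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a family $\mathcal U$ of distributions on $\mathcal X$. In the setting of [2], each round has a distribution $\mu_t\in\mathcal U$ and a labeling function. The covariate is drawn from $\mu_t$, and the learner suffers zero-one loss.

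- An *oblivious* adversary fixes its distributions and labeling functions in advance. The comparator is the $h$ with the best expected loss. The associated model has independent $x_t\sim\mu_t\in\mathcal U$ and $u_t=h(x_t)$ for a fixed $h\in\mathcal H$.
- An *adaptive* adversary chooses them from the history. The comparator is the best $h$ in hindsight. In the associated model, the law of $x_t$ given $x_1,\dots,x_{t-1}$ is a mixture of members of $\mathcal U$. Moreover, $u_t=h(x_t)$ for a random $h\in\mathcal H$ that may depend on all of $x$.

In either case, let $V_{01}$ be the minimax regret of the classification game. Let $R_\gamma$ and $C_\gamma$ refer to the associated model.

### B. Performance Analysis

*1) Regret of the Base Algorithms:* Lemma 3 does not apply to the adaptive game. Noisy labels reveal information about $h$, and hence about future covariates, which an adaptive adversary cannot know. We show that this leak is small enough to be absorbed.

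**Lemma 7.** In both cases, $R_\gamma\le4V_{01}$ for all $\gamma\le1$.

*Proof.* Put $y_t=\mathbf 1[w_t>1/2]$. By Jensen's inequality, $\varphi_\gamma(1)=1-\int_0^1e^{-\gamma s}ds\le1-e^{-\gamma/2}$. For binary predictions, it follows that
$$\mathbb E\,\varphi_\gamma(a_t-u_t)\le(1-e^{-\gamma/2})\Pr(a_t\ne u_t)=\mathbb E\big(\mathbf 1[a_t\ne y_t]-\mathbf 1[u_t\ne y_t]\big).\tag{5}$$

In the oblivious case, fixing $\xi$ makes each $y_t$ a fixed function of $x_t$. Running a classification learner on these labels and applying (5) gives $R_\gamma\le V_{01}$.

For the adaptive case, we use the value function of the game, as in [10], [24]. Let $s_{x,y}(h)=1/2-\mathbf 1[h(x)\ne y]$. For bounded $G:\mathcal H\to\mathbb R$, define
$$\Phi_0(G)=\sup_hG(h),\qquad\Phi_{n+1}(G)=\sup_{\mu\in\mathcal U}\mathbb E_{x\sim\mu}\,\frac12\sum_{y\in\{0,1\}}\Phi_n(G+s_{x,y}).$$
By induction, $\Phi_n$ is convex and 1-Lipschitz in the supremum norm. An adversary that uses fair labels and nearly maximizing distributions shows that $V_{01}\ge\Phi_T(0)$.

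Our base algorithm starts from $G_0=0$. In round $t$, it computes $A_y=\Phi_{T-t}(G_{t-1}+s_{x_t,y})$ and predicts $1$ with probability $\lambda_t=(1+A_1-A_0)/2\in[0,1]$. It then draws a fair bit $z_t$ and sets $G_t=G_{t-1}+z_ts_{x_t,y_t}$. Let $\rho$ be its noisy regret under a given $P$ in the model.

Define
$$D_t(x)=\frac12\sum_y\Phi_{T-t}(G_{t-1}+s_{x,y})-\Phi_{T-t}(G_{t-1}),\qquad\bar D_t=\sup_{\mu\in\mathcal U}\mathbb E_\mu D_t.$$
Since $s_{x,0}=-s_{x,1}$, convexity and the Lipschitz property give $0\le D_t\le1/2$. Also, $\bar D_t=\Phi_{T-t+1}(G_{t-1})-\Phi_{T-t}(G_{t-1})$.

For either label $y$, we have $|\lambda_t-y|-1/2+A_y=(A_0+A_1)/2$. Therefore
$$z_t\big(|\lambda_t-y_t|-\tfrac12\big)+\Phi_{T-t}(G_t)-\Phi_{T-t+1}(G_{t-1})=z_tD_t(x_t)-\bar D_t.$$
Sum over $t$ and use $\Phi_0(G_T)\ge\sum_tz_t(1/2-\mathbf 1[u_t\ne y_t])$. Each $z_t$ is independent of the terms it multiplies. Taking expectations and applying (5) yields
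$$\frac\rho2\le\Phi_T(0)+\frac14\,\mathbb EZ,\qquad Z=\sum_t\big(2D_t(x_t)-4\bar D_t\big).\tag{6}$$

Now consider the self-fed run of this algorithm, with the same law of $(x,u)$. There, $G_{t-1}$ depends only on the past covariates and on randomness independent of $x$. Given these, the law of $x_t$ is a mixture of members of $\mathcal U$, so $D_t(x_t)$ has conditional mean at most $\bar D_t$.

Since $e^{2D}\le1+4D$ on $[0,1/2]$, successive conditioning gives $\mathbb Ee^Z\le1$ in the self-fed run. By (1) and Lemma 2, we get $\mathbb EZ\le\gamma\rho\le\rho$ in the noisy run. Then (6) gives $\rho\le4\Phi_T(0)\le4V_{01}$. ∎

*2) Replacing Noise by Missing Labels:* For binary comparators, the complexity also has a noise-free description. Suppose that after each prediction, the true bit $u_t$ is revealed independently with probability $q$. Let $M_q$ be the minimax expected number of mistakes over all $T$ rounds, and put $M^*=\sup_{0<q\le1}\sqrt q\,M_q$.

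**Lemma 8.** For $q\le1$, we have $\sqrt q\,M_q\le6C_{\sqrt q}$. For $1/T\le\gamma\le1$, we have $C_\gamma\le4M^*\sqrt{\ln T}+2/T$.

*Proof.* For the first claim, let $\gamma=\sqrt q$ and round the outputs of a pool $\pi$ to bits $\bar f_t$. Follow a hyper-expert drawn according to the current weights, and halve its weight whenever a revealed label contradicts it. Do the same for every other hyper-expert.

A revealed round with mistake probability $e$ multiplies the total weight by $1-e/2$. Apply (1) with the minimizer $Q$ of (2), and average over the reveals. For fixed $(x,u)$, this gives
$$\frac q2\,\mathbb E[\text{mistakes}]\le q\ln2\ \mathbb E_Q\sum_t\mathbf 1[\bar f_t\ne u_t]+\mathrm{KL}(Q\|\pi)\le3\gamma\,c_\gamma(\pi),$$
where we used $q\mathbf 1[\bar f_t\ne u_t]\le4\gamma\psi_\gamma(f_t-u_t)$. Average over $P$ and optimize $\pi$.

For the second claim, take a learner for missing labels. A hyper-expert fixes the learner's seed, the reveal times and one flip bit per round. In the pool, the flip bits are independent and equal $1$ with probability $T^{-3}$. At a reveal time, the hyper-expert feeds the learner its own prediction, flipped if the bit is $1$.

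Let $Q$ keep the law of the seed and the reveals, and flip exactly at the revealed mistakes. Under $Q$ the learner receives true labels, and the expected number of flips is $q$ times the expected number of mistakes. By (2),
$$C_\gamma\le\gamma M_q+\frac{3qM_q\ln T+2T^{-2}}{\gamma}.$$
Choose $q=\gamma^2/\ln T$. ∎

*3) Total Regret:*

**Theorem 4.** For every pair $(\mathcal H,\mathcal U)$, with either oblivious or adaptive adversaries, let $C^*=\sup_{\gamma\le1}C_\gamma$. Then
$$\frac{C^*}{16}\le V_{01}\le54\,C^*\Big(\log_8\frac T{C^*}+3\Big)+12,$$
where the first term on the right is zero if $C^*=0$. In particular, $V_{01}=o(T)$ if and only if $C^*=o(T)$. Moreover,
$$\frac{M^*}{96}\le V_{01}\le O\big(M^*\log^{3/2}T+1\big).$$

*Proof.* The lower bounds follow from Lemmas 4, 7 and 8.

For the upper bounds, run the binary version of Algorithm 1 with absolute loss, and predict $1$ with probability $\hat y_t$. Lemma 6 gives $V_{01}\le54\sum_{j\le N}C_{\gamma_j}+12$. Lemma 8 turns this into the bound in terms of $M^*$.

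The constant hyper-expert $1/2$ shows that $C_\gamma\le\gamma T/4$. At most $\log_8(T/C^*)+1$ of the levels $j\le N$ have $\gamma_jT/4>C^*$, and each contributes at most $C^*$. The others contribute at most $8C^*/7$ in total. ∎

This answers the rate question of [2] up to one logarithm, with no assumption on the VC dimension.

## VI. A Near-optimal Algorithm for Smoothed Regression

Let $\mathcal H\subseteq[0,1]^{\mathcal X}$. Given the past, each $x_t$ has density at most $1/\sigma$ with respect to an unknown probability measure $\mu$. The comparator is $u_t=h(x_t)$ for an $h\in\mathcal H$ chosen in hindsight.

Let $d(r)\in[1,\infty)$ be such that, on any set of at most $T$ points, $\mathcal H$ has a supremum-norm $r$-cover of size at most $2^{d(r)}$. We build one pool that works for every $\gamma$, $\sigma$ and $\mu$.

### A. Lazy Updating at a Single Scale

Fix $r=2^{-k}$ and write $d=d(r)$. *Labels* in this subsection are multiples of $r$ in $[0,1]$. A list of labeled points is *realizable* if its labels are the values of some $h\in\mathcal H$, rounded to the nearest label. A prediction *errs* if it is more than $3r/2$ from the label.

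We first need a leave-one-out predictor in the style of [25].

**Lemma 9.** There is a predictor $A(S,x)$ that ignores the order of $S$ and has the following property. In any realizable list of at most $T$ points, it errs on at most $2d$ points when each is predicted from all the others.

*Proof.* Fix a cover for each set of at most $T$ points. Given $(S,x)$, take the cover of their points and order the points uniformly at random. Keep the cover elements that are within $3r/2$ of every label preceding $x$. Let $Y$ be the lower median of their values at $x$, or zero if none remain. Define $A(S,x)$ as the lower median of the law of $Y$.

On a realizable list, some cover element always survives. In a fixed order, each error of $Y$ removes at least half of the survivors, so there are at most $d$ errors. The error probabilities of $Y$ at the different points therefore sum to at most $d$. Whenever $A$ errs, $Y$ errs with probability at least $1/2$. ∎

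Given $(x,u)$ and $q\in(0,1]$, the *lazy run* starts with $S$ empty and predicts $A(S,x_t)$. When it errs on the rounded value of $u_t$, it appends that labeled point to $S$ with probability $q$. Random lazy updates also appear in [8]. We count the updates by the first-moment argument used for longest increasing subsequences [26].

**Lemma 10.** The number $K$ of updates satisfies $\mathbb EK\le18\sqrt{qdT/\sigma}$. The expected number of errors is $\mathbb EK/q$.

*Proof.* Draw all the update coins in advance. The coin of round $t$ is independent of whether that round is an error, which proves the second claim.

Call a realizable list *bad* if $A$ errs on each point when given the preceding ones. A realizable list of length $m$ has at most $(2d)^m$ bad orderings. Indeed, Lemma 9 leaves at most $2d$ choices for the last point, and the rest must again be bad.

Any $m$ points have at most $2^d4^m$ realizable labelings, since each labeling is within $3r/2$ of a cover element. By exchangeability, $m$ independent draws from $\mu$ have at most $2^d(8d)^m/m!$ bad labelings in expectation.

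Let $N_m(x)$ count the bad labelings of all length-$m$ subsequences of $x$. The law of each such subsequence is at most $\sigma^{-m}\mu^{\otimes m}$, by conditioning from its last point to its first.

If $K\ge m$, the first $m$ updates form a bad list and their $m$ coins all succeeded. Thus $\Pr(K\ge m\mid x,u)\le q^mN_m(x)$, however $u$ depends on $x$. With $B=\sqrt{qdT/\sigma}$, we obtain
$$\Pr(K\ge m)\le q^m\binom Tm\sigma^{-m}\frac{2^d(8d)^m}{m!}\le2^d\Big(\frac{8e^2B^2}{m^2}\Big)^m.$$
This is at most $2^{-m}$ once $m\ge\max(d,16B)$. Hence $\mathbb EK\le16B+2d$.

If $qT\ge d$, then $d\le B$ and the claim follows. Otherwise, $\mathbb EK\le qT\le B$. ∎

### B. Designing the Hyper-experts

Use the scales $r_k=2^{-k}$ for $1\le k\le\lfloor\log_2T\rfloor$. A *script* specifies, for each scale and round, either "skip" or a label. In the pool $\pi$, the entries are independent. Each is "skip" with probability $1-T^{-3}$ and a uniform label otherwise.

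At scale $k$, the hyper-expert predicts $A^k_t=A(S_k,x_t)$ and appends to $S_k$ whenever its script supplies a label. It combines the scales as follows. Start with $g_0=1/2$, and let $g_k$ be $A^k_t$ clipped to $[g_{k-1}-6r_k,\ g_{k-1}+6r_k]$. The output $f_t$ is the last $g_k$.

### C. Performance Analysis

*1) Cost of the Pool:*

**Lemma 11.** For every $\gamma\ge1/T$ and every integer $1\le n\le\log_2T$,
$$\mathbb E\,c_\gamma(\pi)\le8r_nT+2+18(256+5\ln T)\sum_{k=1}^nr_k\sqrt{d(r_k)T/\sigma}.$$

*Proof.* Let $Q$ be the law of the script produced by independent lazy runs with $q_k=\min(1,\gamma^2r_k^2)$ at the scales $k\le n$. At the finer scales, it always skips. Let $K_k$ count the updates at scale $k$.

If scale $k$ does not err in round $t$, then $|A^k_t-u_t|\le2r_k$. Two consecutive scales that do not err are within $6r_k$ of each other, so no clipping occurs before the first erring scale.

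If the first erring scale is $k\le n$, then $|f_t-u_t|\le4r_k+\sum_{i\ge k}6r_i\le16r_k$. If none of the first $n$ scales errs, then $|f_t-u_t|\le8r_n$. In both cases,
$$\psi_\gamma(f_t-u_t)\le8r_n+256\sum_{k\le n}\psi_\gamma(r_k)\,\mathbf 1[\text{scale }k\text{ errs in round }t].$$

Scripts are discrete, so
$$\mathrm{KL}(Q\|\pi)\le\mathbb E_Q[-\ln\pi(\text{script})]\le5\ln T\sum_{k\le n}\mathbb E_QK_k+\frac2T.$$
Insert both bounds in (2) and apply Lemma 10. Finally, use $\psi_\gamma(r_k)/\sqrt{q_k}=r_k$ and $\sqrt{q_k}/\gamma\le r_k$. ∎

*2) Total Regret:* We use two published facts.

- By [27], there are absolute constants $c,c'>0$ such that we may take $d(r)=c\,(1+\mathrm{fat}_{c'r}(\mathcal H))\ln^2(2T/r)$.
- By [3, Theorem 3], for each $\kappa\ge1$ there is a binary class of VC dimension $\kappa$ with the following property. For every $\sigma\in(0,1)$ and every learner, some $\sigma$-smooth adversary with realizable labels forces at least $\min\big(\frac1{12}\sqrt{\kappa T(1-\sigma)/\sigma},\ T/24\big)$ expected mistakes.

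**Theorem 5.** Run Algorithm 1 with $J=2N$ and the pool $\pi$ at every level. This uses only $\mathcal H$ and $T$. Against every adaptive $\sigma$-smooth adversary, its expected regret to the best function in hindsight is
$$O(\log T)\min_{1\le n\le\log_2T}\Big(r_nT+\log T\sum_{k=1}^nr_k\sqrt{d(r_k)T/\sigma}\Big).$$
If $\mathrm{fat}_r(\mathcal H)\le r^{-p}$ for all $r\in(0,1]$ and $\sigma\ge1/T$, this is
$$O_p\big(T(\sigma T)^{-1/\max(p,2)}\log^4T\big).$$
Conversely, for every $p>0$, $T$ and $\sigma\in[1/T,1/2]$, some such class forces regret $\Omega(T(\sigma T)^{-1/\max(p,2)})$ under absolute loss.

*Proof.* The first bound follows from Lemmas 6 and 11.

Under the dimension assumption, $d(r)=O_p(r^{-p}\log^2T)$ for $r\ge1/T$. For $p\le2$, take the largest $n$ and use $\sum_{k\le n}r_k^{1-p/2}\le n$. For $p>2$, this sum is $O_p(r_n^{1-p/2})$, and we choose $r_n$ within a factor two of $(\sigma T)^{-1/p}$.

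For the lower bound, multiply the binary class above by $\varepsilon=\kappa^{-1/p}$. The resulting class satisfies $\mathrm{fat}_r\le r^{-p}$. A regression learner gives a classifier that predicts $1$ with probability $\min(\hat y_t/\varepsilon,1)$. Its mistake probability is at most the absolute loss divided by $\varepsilon$.

The regret is therefore at least $\varepsilon\min\big(\frac1{12}\sqrt{\kappa T/(2\sigma)},\ T/24\big)$. Take $\kappa=1$ for $p\le2$ and $\kappa=\lceil\sigma T\rceil$ for $p>2$. ∎

For fixed $\sigma$ and $p=2$, the exponent of $T$ falls from $5/6$ in [3] to $1/2$, and the comparator may now be chosen in hindsight. The optimal rate has the form $C^\alpha T^{1-\alpha}$ of [1], with $C=1/\sigma$ and $\alpha=1/\max(p,2)$. Up to logarithms, an unknown smooth adversary costs as much as $1/\sigma$ stationary segments.

## VII. Conclusion

Merging black-box learners recursively across noise levels shows that the worst-case price of adversarial labels over i.i.d. noise is $\Theta(\log T)$. The upper bound holds for every comparator class and every covariate model. It characterizes classification regret under arbitrary distributional constraints up to one logarithm, and it determines the exponents of smoothed regression with an unknown base measure.

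These results are information-theoretic. Algorithm 1 integrates over very large pools, and we make no claim of computational efficiency. The exact logarithmic factors in Theorem 5 also remain open.
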